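\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\def\R{\mathbb R}
\def\Z{\mathbb Z}
\def\dx{{\Delta x}}
\def\Um{\mathbf U}
\def\ou{\overline u}
\def\uu{\underline u}
\def\eps{\varepsilon}
\newcommand{\Man}[1]{\mathbf M^{#1}}
\newcommand{\BL}{\mathbf{BCL}}
\newcommand{\B}{\mathbf B}
\DeclareMathOperator{\dist}{dist}
\numberwithin{equation}{section}

\newtheorem{theo}{Theorem}[section]
\newtheorem{pro}[theo]{Proposition}
\newtheorem{defi}[theo]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[theo]{\bf Remark}

\begin{document}

\title{Convergence thresholds for a semi-Lagrangian scheme\\ on stratified domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The semi-Lagrangian scheme of Cacace and Camilli for optimal control on a flat stratification of $\R^N$ leaves each node with the dynamics of one stratum whose closure contains the node. We show that it need not converge to the value function, already for $N=1$, and we study how much the strata must be thickened to restore convergence. Let the speeds be at most one, let $h$ be the time step, let the mesh size be $o(h)$, and make each stratum available up to distance $\kappa h$. Under the usual assumptions of tangential continuity and normal controllability, and for strata of codimension at most $d$, there is a threshold $\kappa_d$: the scheme converges for every problem if $\kappa>\kappa_d$, and fails for some problem if $\kappa<\kappa_d$. If speeds and distances are measured in the $\ell^1$ norm, then $\kappa_d=(d+1)/2$. In the Euclidean norm, $\kappa_1=1$, $\kappa_2=\sqrt5/2$ and $\frac12\sqrt{d+3}\le\kappa_d\le\sqrt{7d/2}$ for all $d$. In every norm, $\sqrt{d/(2\pi e)}\le\kappa_d\le(d+1)/2$. Both convergence and its failure are reduced to variants of the Steinitz problem on the ordering of vectors.
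\end{abstract}

\section{Introduction}
When the data of a control problem are discontinuous across a submanifold, a trajectory can remain on the submanifold by mixing the velocities of the adjacent regions. This is allowed even if each of these velocities points away from the submanifold. Such mixtures, called singular by Barles, Briani and Chasseigne \cite{BBC}, may be strictly cheaper than all the other strategies. They contribute to the value function of the stratified problems studied by Barles and Chasseigne \cite{BC,BCbook} after the work of Bressan and Hong \cite{BH}, and so a convergent numerical method has to reproduce them.

Cacace and Camilli \cite{CC} proposed a semi-Lagrangian scheme for these problems. At each node it minimizes over the strata whose closure contains the node, and over the controls of each of them. It never forms mixtures, which would require a search over $(d+1)$-tuples of controls in codimension $d$. Theorem~3.4 of \cite{CC} states that the scheme converges to the value function when the time step $h$ and the ratio $\dx/h$ tend to zero, $\dx$ being the mesh size. (We refer throughout to the arXiv version of July 2022.) This statement needs a further hypothesis. On a one-dimensional example adapted from \cite{BBC}, we find that the discrete solutions tend to $1-1/e$ at a point where the value function is $0$.

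In this paper, we ask how far a scheme that uses one stratum at a time can be pushed. It can imitate a mixture by alternating its ingredients, provided that they remain available while the discrete trajectory oscillates. We therefore make each stratum available at all the nodes within a distance $r$ of it. The thickness $r$ can itself cause an error of order $r$, so it should be as small as possible. With speeds bounded by one and strata of codimension at most $d$, under the assumptions of Section~\ref{sec:cont} and for $\dx=o(h)$, we prove that the critical thickness for convergence on all problems is $\kappa_dh$, where $\kappa_d$ depends on the norm used for speeds and distances:
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|}
\hline
Norm & Threshold\\ \hline
$\ell^1$ & $\kappa_d=(d+1)/2$\\ \hline
Euclidean & $\kappa_1=1,\quad \kappa_2=\sqrt5/2,\quad \frac12\sqrt{d+3}\le\kappa_d\le\sqrt{7d/2}$\\ \hline
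arbitrary & $\max\{1,\sqrt{d/(2\pi e)}\}\le\kappa_d\le(d+1)/2$\\ \hline
\end{tabular}
\end{center}
Thus no fixed number of time steps is enough in all codimensions. The $\ell^1$ norm has the largest threshold, and the Euclidean norm has the smallest one up to an absolute factor. Above the threshold, the triangulation need not be adapted to the stratification, as it is in \cite{CC}, nor even be non-degenerate. Below the lower bounds in the table, a single fully controllable problem defeats all triangulations. We do not determine the exact Euclidean threshold for $d\ge3$.

To our knowledge, this threshold has not been considered before. A general convergence theorem for monotone schemes on stratified domains is given in \cite{JZ}, and error estimates on networks are proved in \cite{CCP,CFF,GK,Mo}. In codimension one, regularizations of Filippov type are known to capture the singular strategies \cite[Section~6]{BBC}. For one-sided Lipschitz differential inclusions, the Euler scheme approximates the convexified problem without any thickening \cite{Do}; that condition excludes the repulsive discontinuities which matter here.

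The constants come from a classical problem of Steinitz: order a zero-sum family of vectors of the unit ball of $\R^d$ so that all partial sums lie in a ball of the smallest possible radius (see \cite{AH} for its history). This radius is at most $d$ in any norm, and at least $(d+1)/2$ in the $\ell^1$ norm \cite{GS}. In the Euclidean norm it is at least $\frac12\sqrt{d+3}$ \cite{DH}, it equals $\sqrt5/2$ in the plane \cite{Be,Ba90}, and a bound $C\sqrt d$ was recently obtained in \cite{OA}. Of these results we use only the planar upper bound. The classical lower bounds do not apply directly, because a discrete trajectory is neither required to start on the stratum nor confined to a ball around it. We recover the same values by an equidistribution argument. For the upper bounds, a mixture involves at most $d+1$ distinct vectors, and this leads to explicit constants by elementary means.

Section~\ref{sec:cont} fixes the control problem and quotes the comparison principle. Section~\ref{sec:scheme} introduces the scheme, gives the one-dimensional counterexample and proves a convergence criterion in terms of confined walks. These walks are studied in Section~\ref{sec:walks}. In Section~\ref{sec:examples}, we construct the counterexamples in every codimension and prove the main result, Theorem~\ref{thm:main}.

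\section{Optimal control problems on stratified domains}\label{sec:cont}
We work in the setting of \cite{CC}. We write $|\cdot|$ for the Euclidean norm and $B(x,\rho)$ for Euclidean balls. A second norm $\|\cdot\|$ on $\R^N$, possibly equal to the first, is fixed throughout, and $\dist$ denotes the distance in this norm.

\begin{defi}\label{def:AFS}
A partition $(\Man{k})_{k=0,\dots,N}$ of $\R^N$ is an admissible flat stratification if each $\Man{k}$ has finitely many connected components $\Man{k,j}$, called strata, and
\begin{itemize}
\item[(i)] each $x\in\Man{k}$ is the centre of a ball $B(x,\rho)$ which misses $\Man{l}$ for $l<k$, and in which $\Man{k}$ coincides with $x+V_x$, for a $k$-dimensional linear subspace $V_x$;
\item[(ii)] a stratum which meets the closure of another stratum is contained in that closure.
\end{itemize}
\end{defi}

Each stratum carries a compact metric space of controls $A^{k,j}$, a dynamics $b^{k,j}:\R^N\times A^{k,j}\to\R^N$, a running cost $\ell^{k,j}:\R^N\times A^{k,j}\to\R$ and a constant discount factor $c^{k,j}>0$. We set $L(x)=\{(k,j):x\in\overline{\Man{k,j}}\}$ and
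\begin{equation}\label{BCL}
\BL(x)=\operatorname{co}\big\{(b^{k,j}(x,\alpha),c^{k,j},\ell^{k,j}(x,\alpha)):(k,j)\in L(x),\ \alpha\in A^{k,j}\big\},
\end{equation}
where $\operatorname{co}$ is the convex hull, and we let $\B(x)$ be the set of the velocities occurring in $\BL(x)$. The following assumptions are always in force.
\begin{itemize}
\item[{[H0]}] The functions $b^{k,j}$ and $\ell^{k,j}$ are bounded and continuous, and $b^{k,j}$ is locally Lipschitz in $x$, uniformly in $\alpha$. The sets $\{(b^{k,j},\ell^{k,j})(x,\alpha):\alpha\in A^{k,j}\}$ are convex, and $b^{k,j}(x,\alpha)\in V_x$ for $x\in\Man{k,j}$.
\item[{[H1]}] $\|b^{k,j}(x,\alpha)\|\le1$ for all $k,j,x,\alpha$.
\item[{[H2]}] (Tangential continuity.) There are a constant $C_1$ and a modulus $\omega$ with the following property. Let $x,\rho$ be as in Definition~\ref{def:AFS}, and let $y,y'\in\Man{l}\cap B(x,\rho)$ with $y-y'\in V_x$. Then the Hausdorff distance between $\B(y)$ and $\B(y')$ is at most $C_1|y-y'|$, and that between $\BL(y)$ and $\BL(y')$ is at most $\omega(|y-y'|)$.
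\item[{[H3]}] (Normal controllability.) There is $\delta>0$ such that $B(0,\delta)\cap V_x^\perp\subset\B(y)$ whenever $x\in\Man{k}$, $k<N$ and $y\in B(x,\rho)\setminus\Man{k}$.
\end{itemize}
Assumption [H1] only fixes the unit of time. The value function is
\[
\Um(x)=\inf\int_0^\infty\ell(t)\exp\Big(-\int_0^tc(s)\,ds\Big)dt,
\]
the infimum being over Lipschitz curves $X$ with $X(0)=x$ and measurable $c,\ell$ such that $(\dot X,c,\ell)(t)\in\BL(X(t))$ for almost every $t$. The Hamiltonians are
\begin{align*}
H(x,v,p)&=\max\{-b\cdot p+cv-\ell:(b,c,\ell)\in\BL(x)\},&&x\in\R^N,\\
H^k(x,v,p)&=\max\{-b\cdot p+cv-\ell:(b,c,\ell)\in\BL(x),\ b\in V_x\},&&x\in\Man{k}.
\end{align*}
The function $H$ is upper semicontinuous, and $H_*$ denotes its lower semicontinuous envelope.

\begin{defi}
A bounded lower semicontinuous function $u$ is a stratified supersolution if $H(x,u,Du)\ge0$ in $\R^N$ in the viscosity sense. A bounded upper semicontinuous function $u$ is a stratified subsolution if $H_*(x,u,Du)\le0$ in $\R^N$ in the viscosity sense and, in addition,
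\begin{equation}\label{tang}
H^k(x,u(x),D\phi(x))\le0
\end{equation}
whenever $0\le k\le N$, $\phi\in C^1(\Man{k})$ and $x$ is a local maximum point of $u-\phi$ relative to $\Man{k}$.
\end{defi}

We use the following result of Barles and Chasseigne \cite{BC,BCbook}, in the form recalled in \cite[Theorem~2.3]{CC} and in the paragraph preceding it.

\begin{theo}\label{thm:comp}
Under {\rm[H0]--[H3]}, every stratified subsolution lies below every stratified supersolution. The value function $\Um$ is continuous, and it is both a stratified subsolution and a stratified supersolution.
\end{theo}

\section{A semi-Lagrangian scheme with thickened strata}\label{sec:scheme}
Consider a locally finite triangulation of $\R^N$ whose simplices have $\|\cdot\|$-diameter at most $\dx$. Let $W^\dx$ be the space of the bounded continuous functions which are affine on each simplex. We use the following property of interpolation: for $u\in W^\dx$ and $y\in\R^N$, there are vertices $y^-,y^+$ such that
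\begin{equation}\label{interp}
\|y^\pm-y\|\le\dx,\qquad u(y^-)\le u(y)\le u(y^+).
\end{equation}
For $r\ge0$, put
\[
L_r(x)=\{(k,j):\dist(x,\Man{k,j})\le r\}.
\]
Given $0<h<1/\max c^{k,j}$, we look for $u\in W^\dx$ such that, at every vertex $x$,
\begin{equation}\label{scheme}
u(x)=\min_{(k,j)\in L_r(x)}\ \min_{\alpha\in A^{k,j}}\Big\{(1-c^{k,j}h)\,u\big(x+hb^{k,j}(x,\alpha)\big)+h\ell^{k,j}(x,\alpha)\Big\}.
\end{equation}
Since $L_0=L$, the scheme of \cite{CC} is the case $r=0$. As in that case, the right-hand side is monotone in $u$ and is a contraction of ratio $1-h\min c^{k,j}$. Hence \eqref{scheme} has a unique solution $u^r_{h,\dx}$, which is bounded by $\max\sup|\ell^{k,j}|/\min c^{k,j}$.

We first show that some thickening is needed. The data below are those of an example in \cite[Section~5]{BBC}, with a truncated cost. Let $N=1$, $\Man{0}=\{0\}$, $g(x)=\min\{|x|,1\}$, $\alpha\in[-1,1]$ and
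\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|c|c|c|}
\hline
Stratum & Dynamics & Running cost & Discount factor\\ \hline
$(0,\infty)$ & $\alpha$ & $1-\alpha+g(x)$ & $1$\\ \hline
$(-\infty,0)$ & $-\alpha$ & $1-\alpha+g(x)$ & $1$\\ \hline
$\{0\}$ & $0$ & $1$ & $1$\\ \hline
\end{tabular}
\end{center}
They satisfy [H0]--[H3] and the assumptions of \cite{CC}.

\begin{pro}\label{pro:1d}
For these data $\Um(0)=0$, while $u^0_{h,\dx}(0)\to1-1/e$ as $h\to0$ and $\dx/h\to0$, for any choice of the grids.
\end{pro}
\begin{proof}
The set $\BL(0)$ contains $(1,1,0)$ and $(-1,1,0)$, hence also $(0,1,0)$. As the costs are nonnegative, $\Um(0)=0$.

Let $G(y)=y+1-e^{y-1}$ for $y\le1$ and $G(y)=1$ for $y\ge1$. Then $G'$ is Lipschitz, $0\le G'\le1$ and $G-G'=g$ on $[0,\infty)$. Put $w(x)=G(|x|)$. For $x\ge0$ we have $w(x+h\alpha)\ge G(x+h\alpha)$, with equality if $\alpha=1$, and
\[
(1-h)G(x+h\alpha)+h(1-\alpha+g(x))=w(x)+h(1-\alpha)(1-G'(x))+O(h^2).
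\]
So the minimum over the controls of $(0,\infty)$ in \eqref{scheme}, evaluated on $w$, is $w(x)+O(h^2)$. The other half-line is symmetric, and the stratum $\{0\}$ gives $(1-h)w(0)+h\ge w(0)$. Since $w$ is Lipschitz, its interpolant satisfies \eqref{scheme} with $r=0$ up to a uniform error $O(h^2+\dx)$. By the contraction property, $\sup|u^0_{h,\dx}-w|=O(h+\dx/h)$. Finally, $w(0)=1-1/e$.
\end{proof}

\begin{rem}
The last step of the proof of \cite[Theorem~3.4]{CC} identifies $H^k$ with the Hamiltonian of the controls assigned to the stratum itself. These differ in general, since $H^k$ also involves the tangential mixtures in \eqref{BCL}. In the example they are $v$ and $v-1$, respectively. Our counterexamples do not concern the variant in \cite[Remark~3.5]{CC}, which minimizes over the whole of $\BL(x)$, nor the isotropic data used in the numerical tests of that paper.
\end{rem}

The thickness which guarantees convergence is expressed by the following constant.

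\begin{defi}
Let $E$ be a finite-dimensional normed space. Affinely independent vectors $a_0,\dots,a_m$ of the closed unit ball of $E$ form a balanced family if $\sum_i\lambda_ia_i=0$ for some weights $\lambda_i>0$ with $\sum_i\lambda_i=1$. A walk with steps $a_0,\dots,a_m$ is an infinite sequence $(\xi_t)_{t\ge0}$ in $E$, together with labels $i_t\in\{0,\dots,m\}$, such that $\xi_{t+1}=\xi_t+a_{i_t}$. We denote by $\mathcal W(E)$ the infimum of the radii $R$ such that every balanced family has a walk in the closed ball of centre $0$ and radius $R$.
\end{defi}

Note that $m\le\dim E$ and that the starting point of the walk is free. Along a bounded walk $\frac1T\sum_{t<T}a_{i_t}\to0$. For a balanced family, affine independence then gives
\begin{equation}\label{freq}
\lim_{T\to\infty}\frac1T\,\#\{t<T:i_t=i\}=\lambda_i,\qquad i=0,\dots,m.
\end{equation}
For a linear subspace $V\subset\R^N$, we let $E_V$ be the space $V^\perp$ with the quotient norm $\|\xi\|_V=\dist(\xi,V)$. If $P$ is the orthogonal projection onto $V^\perp$, then $\|Px\|_V=\dist(x,V)\le\|x\|$.

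\begin{theo}\label{thm:conv}
Assume {\rm[H0]--[H3]}, and let $\kappa>\mathcal W(E_{V_x})$ for every $x\notin\Man{N}$. If $h$, $r$ and $\dx/h$ tend to zero with $r\ge\kappa h$, then $u^r_{h,\dx}\to\Um$ locally uniformly.
\end{theo}
\begin{proof}
We use half-relaxed limits as in \cite{BS}. The new point is Step~4, where the tangential inequality is obtained from many steps of the scheme rather than from one. Let $u_n$ be a sequence of discrete solutions as in the statement; we omit the index $n$ from $h$, $r$ and $\dx$. Let $\ou$ and $\uu$ be its upper and lower half-relaxed limits. By \eqref{interp}, they can be computed along vertices only. Hence, if $\psi$ is continuous and $x_0$ is the only maximum point of $\ou-\psi$ in a closed ball centred at $x_0$, then along a subsequence there are vertices $z_n\to x_0$ which maximize $u_n-\psi$ among the vertices of that ball, and $u_n(z_n)\to\ou(x_0)$. The same holds for minima and $\uu$.

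\medskip\noindent\emph{Step 1: the inequalities in $\R^N$.}
Let $\uu-\phi$ have a strict local minimum at $x_0$, with $\phi\in C^1$, and let $z_n$ be the corresponding vertices. Let $(b_n,c_n,\ell_n)$ be optimal in \eqref{scheme} at $z_n$. Along a subsequence these data belong to a fixed stratum, whose index is in $L(x_0)$ because $r\to0$. With $y_n=(z_n+hb_n)^-$, we have
\begin{align*}
u_n(z_n)&\ge(1-c_nh)u_n(y_n)+h\ell_n,\\
u_n(y_n)&\ge u_n(z_n)+hb_n\cdot D\phi(x_0)+o(h),
\end{align*}
where the second line uses $\dx=o(h)$. Therefore $H(x_0,\uu(x_0),D\phi(x_0))\ge0$, and $\uu$ is a stratified supersolution.

At a strict local maximum of $\ou-\phi$, the reverse inequalities hold for all the controls of all the strata in $L(z_n)\subset L_r(z_n)$, with the vertices $(z_n+hb_n)^+$. They give $H(z_n,u_n(z_n),D\phi(x_0))\le o(1)$, so that $H_*(x,\ou,D\ou)\le0$ in the viscosity sense. In the open set $\Man{N}$, the function $H$ is continuous and equals $H^N$. It remains to prove \eqref{tang} for $\ou$ and $k<N$.

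\medskip\noindent\emph{Step 2: localization near the stratum.}
Let $\ou-\phi$ have a local maximum relative to $\Man{k}$ at $x_0$. We may assume that the maximum is strict and that $x_0=0$. Put $V=V_{x_0}$, let $P$ be the orthogonal projection onto $V^\perp$, and extend $\phi$ near $0$ by $\phi(x)=\phi(x-Px)$. Set $v=\ou(0)$ and $p=D\phi(0)\in V$. Fix a closed ball $Q\subset B(0,\rho)$, centred at $0$, such that $0$ is the only maximum point of $\ou-\phi$ in $Q\cap V$.

As in \cite{BC}, normal controllability lets us pass from the stratum to its neighbourhood. Let $\psi(x)=\phi(x)+\Lambda|Px|$ and let $x_\Lambda$ be any maximum point of $\ou-\psi$ in $Q$. As $\Lambda\to\infty$ we have $Px_\Lambda\to0$ and $(\ou-\phi)(x_\Lambda)\ge(\ou-\phi)(0)$, whence $x_\Lambda\to0$. By [H3],
\[
H_*(y,v',p')\ge\delta|Pp'|-C(1+|v'|)\qquad\text{for }y\in B(0,\rho)\setminus V.
\]
Outside $V$, the function $\psi$ is $C^1$ and $|PD\psi|=\Lambda$. So Step~1 forces $x_\Lambda\in V$, and hence $x_\Lambda=0$, when $\Lambda$ is large. We fix such a $\Lambda$ which also satisfies
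\[
\Lambda\delta>C_0:=\max c^{k,j}\,\sup_n\sup|u_n|+\max\sup|\ell^{k,j}|.
\]
Let $z_n\to0$ maximize $u_n-\psi$ among the vertices in $Q$, with $u_n(z_n)\to v$.

At every $y\in Q$, each $b\in V^\perp$ with $|b|\le\delta$ has the form $b^{N,j}(y,\alpha)$ with $(N,j)\in L(y)$. For $y\in\Man{N}\cap B(0,\rho)$ this follows from [H3] and from the convexity in [H0]. For the other points it follows by compactness, since $\Man{N}$ is dense. We call the use of such a control a \emph{normal move}.

We claim that $|Pz_n|<\delta h$ for large $n$. Otherwise, consider the normal move $b=-\delta Pz_n/|Pz_n|$ and the vertex $y=(z_n+hb)^+$. The scheme gives $u_n(y)-u_n(z_n)\ge-C_0h$, while maximality gives
\[
u_n(y)-u_n(z_n)\le\psi(y)-\psi(z_n)=-\Lambda\delta h+o(h).
\]
This contradicts the choice of $\Lambda$.

\medskip\noindent\emph{Step 3: an optimal mixture.}
By \eqref{BCL}, we can write
\begin{equation}\label{mix}
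H^k(0,v,p)=\sum_{i=0}^m\lambda_i(-b_i\cdot p+c_iv-\ell_i),\qquad\sum_i\lambda_iPb_i=0,\qquad\sum_i\lambda_i=1,
\end{equation}
where $\lambda_i>0$ and each $(b_i,c_i,\ell_i)$ is the value at $0$ of the data of one stratum in $L(0)$ for one control $\alpha_i$. Choose such a representation with $m$ minimal. Then the vectors $a_i=Pb_i$ are affinely independent. Indeed, suppose that $\mu\ne0$ satisfies $\sum\mu_i=0$ and $\sum\mu_ia_i=0$. The weights $\lambda+s\mu$ are admissible in the definition of $H^k$ for small $|s|$, so by maximality the first sum in \eqref{mix} does not depend on $s$. We can then increase $s$ until a weight vanishes, against minimality.

By [H1], $(a_i)$ is a balanced family in $E_V$. We fix a walk $(\xi_t)$ for it, with labels $i_t$, such that $\sup_t\|\xi_t\|_V<\kappa$.

\medskip\noindent\emph{Step 4: the scheme follows the walk.}
Fix integers $T_0\ge1+|\xi_0|/\delta$ and $T\ge1$. We build vertices $y_{-T_0},\dots,y_T$, starting from $y_{-T_0}=z_n$ and setting $y_{t+1}=(y_t+hb)^+$, where $b$ is the velocity chosen at $y_t$. All of them are within $O(h)$ of $z_n$. For $t<0$, we choose the normal move $(h\xi_0-Pz_n)/(hT_0)$, whose length is at most $\delta$ by Step~2. Then $Py_0=h\xi_0+o(h)$. For $t\ge0$, we choose the stratum and the control of index $i_t$ in \eqref{mix}. The velocity is $b_{i_t}+o(1)$, and by induction
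\[
Py_t=h\xi_t+o(h),\qquad0\le t\le T.
\]
Hence $\dist(y_t,V)\le\kappa h\le r$ for large $n$. A nearest point of $V$ lies in the stratum through $0$, and so, by Definition~\ref{def:AFS}(ii), in the closure of every stratum in $L(0)$. Thus $L(0)\subset L_r(y_t)$, and all our choices are allowed in \eqref{scheme}.

Denote by $\tilde c_t,\tilde\ell_t$ the discount factor and the cost used at $y_t$. Iterating the inequality $u_n(y_t)\le(1-\tilde c_th)u_n(y_{t+1})+h\tilde\ell_t$, we get
\[
u_n(z_n)\le\Big(1-h\sum_{t=-T_0}^{T-1}\tilde c_t\Big)u_n(y_T)+h\sum_{t=-T_0}^{T-1}\tilde\ell_t+O(h^2).
\]
Since $p$ is orthogonal to the normal moves, maximality at $z_n$ gives
\[
u_n(y_T)\le u_n(z_n)+h\sum_{t=0}^{T-1}b_{i_t}\cdot p+\Lambda h|\xi_T|+o(h).
\]
We combine the two inequalities, divide by $h$ and let $n\to\infty$, to obtain
\[
\sum_{t=0}^{T-1}(-b_{i_t}\cdot p+c_{i_t}v-\ell_{i_t})\le C_0T_0+\Lambda|\xi_T|.
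\]
The right-hand side is bounded in $T$. Dividing by $T$ and using \eqref{freq} and \eqref{mix}, we find $H^k(0,v,p)\le0$.

So $\ou$ is a stratified subsolution. Theorem~\ref{thm:comp} gives $\ou\le\Um\le\uu$, which proves the local uniform convergence.
\end{proof}

\begin{rem}
Thickening has a price. Let $\{0\}$ be the only stratum of positive codimension, with $b=0$ and $\ell=0$. Elsewhere allow all the velocities $\|b\|\le1$ at cost $1$, and take all the discount factors equal to $1$. Then $\Um(x)=1-e^{-\|x\|}$, whereas $u^r_{h,\dx}$ vanishes at every vertex with $\|x\|\le r$. When $\dx=o(h)$, an error $O(h)$ on this problem therefore requires $r=O(h)$.
\end{rem}

\section{Confined walks}\label{sec:walks}
In this section, we first bound $\mathcal W(E)$ from above. Part (i) below is a standard rounding argument, of the kind used for assignment sequences \cite{Ti}. Part (ii) follows from the planar Steinitz theorem. The order $\sqrt d$ in (iii) also follows from \cite{OA}; our proof is independent of that work, and gets an explicit constant by the halving technique familiar from discrepancy theory.

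\begin{pro}\label{pro:upper}
Let $E$ be a normed space of dimension $d\ge1$.
\begin{itemize}
\item[(i)] $\mathcal W(E)\le(d+1)/2$.
\item[(ii)] If $E$ is Euclidean and $d=2$, then $\mathcal W(E)\le\sqrt5/2$.
\item[(iii)] If $E$ is Euclidean, then $\mathcal W(E)\le\sqrt{7d/2}$.
\end{itemize}
\end{pro}
\begin{proof}
Let $a_0,\dots,a_m$ be a balanced family with weights $\lambda_i$, so that $m\le d$.

(i) Choose real numbers $\theta_i$ such that no two of the numbers $\lambda_is+\theta_i$ are integers for the same $s\in\R$. Almost every choice has this property. The function
\[
s\mapsto\sum_{i=0}^m\Big(\lfloor\lambda_is+\theta_i\rfloor-\lambda_is-\theta_i+\frac12\Big)a_i,\qquad s\ge0,
\]
is piecewise constant because $\sum\lambda_ia_i=0$, and each of its jumps is one of the $a_i$. Its successive values form a walk, and their norm is at most $(m+1)/2$.

(ii) By \cite{Ba90}, a finite zero-sum family in the Euclidean unit disc can be ordered so that all its partial sums have norm at most $\sqrt5/2$. Take positive rational weights $\lambda^\nu\to\lambda$ of sum $1$, and put $e^\nu=\sum\lambda_i^\nu a_i$ and $a_i^\nu=(a_i-e^\nu)/(1+|e^\nu|)$. With suitable multiplicities, the $a_i^\nu$ form a zero-sum family in the unit disc. Repeating a good ordering periodically gives a walk with steps $a_i^\nu$ in the disc of radius $\sqrt5/2$. Since $a_i^\nu\to a_i$, a diagonal subsequence of these walks converges to a walk with steps $a_i$ in the same disc.

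(iii) We replace the continuous motions $\lambda_is\,a_i$ by jumps one at a time, starting from the slowest. We use the fact that, for $|w|\le1$ and $\theta\in[0,1]$,
\begin{equation}\label{round}
(1-\theta)|y-\theta w|^2+\theta|y+(1-\theta)w|^2=|y|^2+\theta(1-\theta)|w|^2\le|y|^2+\tfrac14.
\end{equation}
A \emph{link with drift $v$} consists of two points $\xi,\xi'$ and of a list $w_1,\dots,w_s$ of vectors of the family, possibly empty and with repetitions, such that
\[
\xi'-\xi=v+w_1+\dots+w_s.
\]
Its \emph{size} is $\mathcal E+s$, where $\mathcal E=\max\{|\xi|^2,|\xi'|^2\}$. We subdivide links in two ways, distributing the list among the pieces.

\smallskip
(a) \emph{If $s\ge2$, the link splits into two consecutive links with drift $v/2$, lists of length at most $\lceil s/2\rceil$, and size at most $\mathcal E+s$.} Choose $\sigma\in\{-1,1\}^s$ uniformly at random among the vectors with $|\sum\sigma_j|\le1$, and assign $w_j$ to the first link if $\sigma_j=1$. The intermediate point is
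\[
\eta=\tfrac12(\xi+\xi')+\tfrac12\sum_j\sigma_jw_j.
\]
We have $\mathbb E\sigma_j=0$ and $\mathbb E\sigma_i\sigma_j=-\gamma$ for $i\ne j$, where $\gamma=1/(s-1)$ for even $s$ and $\gamma=1/s$ for odd $s$. Hence
\[
\mathbb E|\eta|^2\le\mathcal E+\frac{1+\gamma}4\sum_j|w_j|^2-\frac\gamma4\Big|\sum_jw_j\Big|^2\le\mathcal E+\frac{(1+\gamma)s}4\le\mathcal E+\lfloor s/2\rfloor.
\]
Some $\sigma$ gives $|\eta|^2\le\mathcal E+\lfloor s/2\rfloor$, and (a) follows.

\smallskip
(b) \emph{If $s\le1$ and $J\ge1$, the link splits into $J$ consecutive links with drift $v/J$ and size at most $\mathcal E+s+\frac14$.} For $s=0$ this is convexity. For $s=1$, put $f_0(\theta)=|\xi+\theta v|^2$ and $f_1(\theta)=|\xi+\theta v+w_1|^2$. By \eqref{round} with $y=(1-\theta)\xi+\theta\xi'$, we have $\min\{f_0,f_1\}\le\mathcal E+\frac14$ on $[0,1]$. Also $f_0(0),f_1(1)\le\mathcal E$. Let $j$ be the largest index in $\{0,\dots,J-1\}$ with $f_0(j/J)\le\mathcal E+\frac14$. Then $f_0(i/J)\le\mathcal E+\frac14$ for $i\le j$, by convexity, and $f_1(i/J)\le\mathcal E+\frac14$ for $j<i\le J$. We assign $w_1$ to the link between $\theta=j/J$ and $\theta=(j+1)/J$.

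\smallskip
Reorder the family and rescale the weights so that $1=\lambda_0\le\dots\le\lambda_m$. Let $\tau_q$ be the power of $1/2$ with $1\le\lambda_q\tau_q<2$, so that $1=\tau_0\ge\dots\ge\tau_m$. Put $v_q=\sum_{i>q}\lambda_ia_i$. We claim that for each $q=0,\dots,m$ there is an infinite chain of consecutive links, all with drift $\tau_qv_q$ and size at most $1+7q/2$, infinitely many of which have a nonempty list.

For $q=0$, take all the points equal to $0$ and all the lists equal to $(a_0)$. Suppose that the claim holds for $q-1$. We first cut each link into $\tau_{q-1}/\tau_q$ links with drift $\tau_qv_{q-1}$. To do so, we apply (a) repeatedly until a piece has been halved $\log_2(\tau_{q-1}/\tau_q)$ times or has a list of length at most one. In the latter case we finish with a single application of (b). The sizes grow by at most $\frac14$.

Let $\xi_0,\xi_1,\dots$ be the points of the refined chain, and put $y_n=n\lambda_q\tau_q$. By \eqref{round}, with $\theta$ the fractional part of $y_n$, there is $k_n\in\{\lfloor y_n\rfloor,\lfloor y_n\rfloor+1\}$ such that
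\[
\tilde\xi_n=\xi_n+(k_n-y_n)a_q\qquad\text{satisfies}\qquad|\tilde\xi_n|^2\le|\xi_n|^2+\tfrac14.
\]
Since $1\le y_{n+1}-y_n<2$, we have $0\le k_{n+1}-k_n\le3$. After adding $k_{n+1}-k_n$ copies of $a_q$ to the $n$-th list, the points $\tilde\xi_n$ form a chain with drift $\tau_qv_{q-1}-\lambda_q\tau_qa_q=\tau_qv_q$. In all, the sizes have grown by at most $\frac14+\frac14+3=\frac72$, and the claim is proved.

For $q=m$ the drift is zero. We apply (a) until every list has length at most one, and we delete the links with an empty list, whose two endpoints coincide. What remains is a walk. Each of its links has $s=1$, so that $|\xi_t|^2\le7m/2$ for all $t$.
\end{proof}

We now turn to obstructions. In the examples of the next section, the step $a_i$ will be available only near the half-line that it generates. Given $\kappa\ge0$, and writing $K$ for the closed unit ball of $E$, we define the tubes
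\[
Z_i=\{sa_i:s\ge0\}+\kappa K.
\]
A walk is \emph{$\kappa$-admissible} if $\xi_t\in Z_{i_t}$ for every $t$.

\begin{pro}\label{pro:lower}
Let $a_1,\dots,a_d\in K$ be a basis of $E$, let $\Gamma$ be the lattice that it generates, and let $\kappa\ge0$. Suppose that, for some $z\in E$,
\begin{equation}\label{hole}
\text{there is no $\xi\in z+\Gamma$ with both $\xi\in\kappa K$ and $\xi+a_1\in\kappa K$.}
\end{equation}
Then there is $a_0$ such that $a_0,\dots,a_d$ is a balanced family with no bounded $\kappa$-admissible walk.
\end{pro}
\begin{proof}
Choose $\theta^\nu\to(1,0,\dots,0)$ in $\R^d$ such that $\theta^\nu_j>0$, $\sum_j\theta_j^\nu\le1$, and $1,\theta_1^\nu,\dots,\theta_d^\nu$ are linearly independent over $\mathbb Q$. Put $a_0^\nu=-\sum_j\theta_j^\nu a_j$ and $a_j^\nu=a_j$ for $j\ge1$. Each family $(a_i^\nu)$ is balanced. Suppose, for a contradiction, that each of them has a bounded $\kappa$-admissible walk $(\xi_t^\nu)$.

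We first bound these walks uniformly. The limit vectors $-a_1,a_1,\dots,a_d$ are nonzero, and no two of them are positive multiples of each other. Hence there is $\gamma>0$ such that, for large $\nu$,
\[
\|sa_i^\nu-s'a_j^\nu\|_E\ge\gamma(s+s')\qquad\text{for all }s,s'\ge0,\ i\ne j.
\]
So the intersection of two different tubes is contained in $RK$, with $R=\kappa+2\kappa/\gamma$. Since a tube is invariant under the addition of its own step, a point at which the label changes belongs to two tubes. A bounded walk changes label infinitely often, and it moves along a segment between two changes. Therefore, after discarding finitely many terms, we have $\xi_t^\nu\in RK$ for all $t$.

By \eqref{freq}, the label $0$ occurs infinitely often. Modulo $\Gamma$ the other steps have no effect, and the positive multiples of $a_0^\nu$ are dense in $E/\Gamma$ by Kronecker's theorem. Discarding further terms, we may assume that $\xi_0^\nu$ is within $1/\nu$ of $z+\Gamma$.

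A diagonal subsequence now converges to a $\kappa$-admissible walk $(\xi_t)$ with steps $a_0=-a_1,a_1,\dots,a_d$, contained in $(z+\Gamma)\cap RK$. For $j\ge2$, its coordinate along $a_j$ never decreases, so the label $j$ occurs finitely many times. By boundedness, both the labels $0$ and $1$ occur infinitely often. Hence $i_t=1$ and $i_{t+1}=0$ for some $t$. Admissibility at these two times gives $s,s'\ge0$ such that
\[
\xi_t-sa_1\in\kappa K,\qquad\xi_t+(1+s')a_1\in\kappa K.
\]
By convexity, $\xi_t$ and $\xi_t+a_1$ belong to $\kappa K$, which contradicts \eqref{hole}.
\end{proof}

\section{Counterexamples and the value of the threshold}\label{sec:examples}
We now turn a family without bounded admissible walks into a control problem. Let $V\subset\R^N$ be a linear subspace of codimension $d\ge1$, let $P$ be the orthogonal projection onto $V^\perp$, and let $a_0,\dots,a_d$ be a balanced family in $E_V$. The origin is interior to the simplex with vertices $a_i$, so these vectors are nonzero and generate distinct half-lines. Choose $\hat a_i\in a_i+V$ with $\|\hat a_i\|=\|a_i\|_V\le1$.

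The strata are $V$, the sets
\[
S_i=V+\{sa_i:s>0\},\qquad i=0,\dots,d,
\]
and, if $d\ge2$, the connected components of the remaining open set. On each stratum, a control is a pair $\alpha=(b,s)$, where $b$ is tangent to the stratum, $\|b\|\le1$, and $s$ is constrained as in the following table. Here $g(x)=\min\{\dist(x,V),1\}$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|c|}
\hline
Stratum & Constraint & Dynamics & Running cost & Discount\\ \hline
$S_i$ & $\frac12\|b-\hat a_i\|\le s\le1$ & $b$ & $s+g(x)$ & $1$\\ \hline
any other & $s=1$ & $b$ & $s+g(x)$ & $1$\\ \hline
\end{tabular}
\end{center}
The control sets are compact and convex, and on each stratum all the tangent velocities of norm at most one are available. Thus $\B(x)$ is the unit ball of $\|\cdot\|$ for every $x$. Along a stratum, $\BL(x)$ changes only by a translation by the Lipschitz function $g$. Hence [H0]--[H3] hold.

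\begin{theo}\label{thm:counter}
For this problem, $\Um=0$ on $V$. If $\kappa\ge0$ and the family $a_0,\dots,a_d$ has no bounded $\kappa$-admissible walk, then there are $c_*,h_0,\eps>0$ such that
\[
u^r_{h,\dx}\ge c_*\quad\text{in }\R^N
\]
for all $h\le h_0$, all $r\le\kappa h$ and all triangulations with $\dx\le\eps h$.
\end{theo}
\begin{proof}
At $x\in V$, the set $\BL(x)$ contains every $(\hat a_i,1,0)$, and hence $(\sum\lambda_i\hat a_i,1,0)$. The velocity $\sum\lambda_i\hat a_i$ belongs to $V$, so one can stay in $V$ forever at no cost. As the costs are nonnegative, $\Um=0$ on $V$.

To bound the discrete solution, we show that a discrete trajectory either pays for its controls or leaves $V$ at a positive speed. Put $\mu=\min_i\|a_i\|_V\in(0,1]$ and $R=\kappa+4\kappa/\mu$. We first note that
\begin{equation}\label{escape}
\xi\in Z_i,\quad\|\xi\|_V>R\quad\Longrightarrow\quad\|\xi+a_i\|_V\ge\|\xi\|_V+\mu/2.
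\end{equation}
Indeed, write $\xi=\theta a_i+w$ with $\theta\ge0$ and $\|w\|_V\le\kappa$, so that $\theta>4\kappa/\mu$. The function $f(s)=\|sa_i+w\|_V$ is convex, and therefore
\[
f(\theta+1)-f(\theta)\ge\frac{f(\theta)-f(0)}\theta\ge\mu-\frac{2\kappa}\theta\ge\frac\mu2.
\]
Next, there are $T\ge1$ and $0<\eps\le\mu/12$ such that no points $\xi_0,\dots,\xi_T$ and labels $i_t$ satisfy
\begin{equation}\label{pseudo}
\|\xi_t\|_V\le R,\qquad\xi_t\in Z_{i_t},\qquad\|\xi_{t+1}-\xi_t-a_{i_t}\|_V\le3\eps\qquad(0\le t<T).
\end{equation}
Otherwise, letting $T\to\infty$ and $\eps\to0$, a diagonal subsequence would converge to a bounded $\kappa$-admissible walk, since the tubes are closed.

Let $u=u^r_{h,\dx}$, with $h\le1/4$, $r\le\kappa h$ and $\dx\le\eps h$. Starting from any vertex $x_0$, let $(b_t,s_t)$ be an optimal control in \eqref{scheme} at $x_t$, and set $x_{t+1}=(x_t+hb_t)^-$. Since $u\ge0$, and $(1-h)^t\ge1/4$ for $t\le1/h$, we have
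\begin{equation}\label{cost}
u(x_0)\ge\frac h4\sum_{0\le t\le1/h}\big(s_t+g(x_t)\big).
\end{equation}
Put $\xi_t=Px_t/h$, so that $\|\xi_{t+1}-\xi_t\|_V\le2$. Call step $t$ \emph{cheap} if $s_t<\eps$. A cheap step uses a stratum $S_i$ with $\dist(x_t,S_i)\le\kappa h$. Hence $\xi_t\in Z_i$ and
\[
\|\xi_{t+1}-\xi_t-a_i\|_V\le\|b_t-\hat a_i\|+\dx/h\le3\eps\le\mu/4.
\]
Let $F_t=\max\{\|\xi_t\|_V-R,0\}$. By \eqref{escape}, a cheap step with $\|\xi_t\|_V>R$ increases $F$ by at least $\mu/4$. A cheap step with $\|\xi_t\|_V\le R$ cannot decrease $F$.

Consider a block of $T$ consecutive steps. If they are all cheap, one of them starts with $\|\xi_t\|_V>R$, since \eqref{pseudo} is impossible. So $F$ increases by at least $\mu/4$ over the block. If they are not all cheap, $F$ decreases by at most $2T$, and the sum of the $s_t$ over the block is at least $\eps$. In both cases, the increment of $F$ is at least $\mu/4-C\sum_{\rm block}s_t$, with $C=(2T+1)/\eps$. We add up the complete blocks before time $t$, bound the remaining steps, and multiply by $h$. With $\beta=\mu/(4T)$, this gives
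\begin{equation}\label{drift}
\dist(x_t,V)\ge hF_t\ge\beta th-Ch\sum_{t'<t}s_{t'}-(2T+1)h.
\end{equation}
Choose $h_0\le1/4$ with $(2T+1)h_0\le\beta/8$, and let $h\le h_0$. If $h\sum_{t\le1/h}s_t\ge\beta/(8C)$, then \eqref{cost} gives $u(x_0)\ge\beta/(32C)$. Otherwise, \eqref{drift} gives $g(x_t)\ge\beta/4$ for $1/(2h)\le t\le1/h$. There are at least $1/(4h)$ such integers $t$, so \eqref{cost} gives $u(x_0)\ge\beta/64$. Thus $u\ge c_*:=\min\{\beta/(32C),\beta/64\}$ at every vertex, and hence everywhere.
\end{proof}

We can now state the main result. Let $1\le d\le N$, and let $\mathcal P_d$ be the class of the problems in $\R^N$ which satisfy [H0]--[H3] and whose strata have codimension at most $d$. Call $\kappa\ge0$ \emph{sufficient} if, for every problem in $\mathcal P_d$ and every choice of the triangulations, $u^r_{h,\dx}\to\Um$ locally uniformly whenever $h$, $r$ and $\dx/h$ tend to zero with $r\ge\kappa h$. A number larger than a sufficient one is sufficient. The \emph{threshold} $\kappa_d$ is the infimum of the sufficient numbers.

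\begin{theo}\label{thm:main}
Let $1\le d\le N$.
\begin{itemize}
\item[(i)] For every norm $\|\cdot\|$,
\[
\max\Big\{1,\sqrt{\frac d{2\pi e}}\Big\}\le\kappa_d\le\frac{d+1}2.
\]
\item[(ii)] For the $\ell^1$ norm, $\kappa_d=(d+1)/2$.
\item[(iii)] For the Euclidean norm, $\kappa_1=1$, $\kappa_2=\sqrt5/2$ and, in general,
\[
\frac{\sqrt{d+3}}2\le\kappa_d\le\sqrt{\frac{7d}2}.
\]
\end{itemize}
Moreover, in each case, if $\kappa\ge0$ is smaller than the stated lower bound, there are a problem in $\mathcal P_d$ and $c_*>0$ such that $u^r_{h,\dx}(0)\ge\Um(0)+c_*$ for all $r\le\kappa h$ and all triangulations, as soon as $h$ and $\dx/h$ are small enough.
\end{theo}
\begin{proof}
The spaces $E_{V_x}$ have dimension at most $d$, and they are Euclidean if $\|\cdot\|$ is. So the upper bounds follow from Theorem~\ref{thm:conv} and Proposition~\ref{pro:upper}. By Proposition~\ref{pro:lower} and Theorem~\ref{thm:counter}, the lower bounds and the last assertion follow once we verify \eqref{hole} in a space $E_V$ of dimension at most $d$.

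For the $\ell^1$ and Euclidean norms, let $V$ be spanned by $e_{d+1},\dots,e_N$, so that $E_V$ is $\R^d$ with the same norm. Take $a_j=e_j$ and $z=(0,\frac12,\dots,\frac12)$. If $\xi\in z+\Z^d$, the first coordinate of one of the points $\xi$, $\xi+e_1$ is a nonzero integer, and all its other coordinates have modulus at least $\frac12$. Hence \eqref{hole} holds for
\[
\kappa<\big\|(1,\tfrac12,\dots,\tfrac12)\big\|,
\]
and this number is $(d+1)/2$ in the $\ell^1$ norm and $\frac12\sqrt{d+3}$ in the Euclidean norm.

For an arbitrary norm, first let $V$ be a hyperplane, $a_1$ a unit vector of $E_V$ and $z=0$. Then \eqref{hole} holds for $\kappa<1$. For the other bound we use a volume argument from vector balancing (cf.\ \cite{Ba93}). Let $V$ have codimension $d$, let $K$ be the unit ball of $E_V$, and let $\omega_d$ be the volume of the Euclidean unit ball of $\R^d$. We recall that
\begin{equation}\label{det}
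D(K):=\max\{|\det(a_1,\dots,a_d)|:a_i\in K\}\ge\operatorname{vol}(K)/\omega_d.
\end{equation}
Indeed, consider points $(y_i,t_i)$, $i=1,\dots,d$, of the Steiner symmetral of $K$ with respect to a hyperplane $\{t=0\}$. There are numbers $m_i$ with $(y_i,m_i\pm t_i)\in K$, and by linearity in the last row
\[
\det\big((y_i,t_i)_i\big)=\tfrac12\det\big((y_i,m_i+t_i)_i\big)-\tfrac12\det\big((y_i,m_i-t_i)_i\big).
\]
So symmetrization does not increase $D$. A suitable sequence of symmetrals converges to the centred Euclidean ball with the volume of $K$, for which \eqref{det} is an equality. This proves \eqref{det}.

Let $a_1,\dots,a_d$ attain $D(K)$. If $\kappa<\omega_d^{-1/d}$, the volume of $\kappa K$ is smaller than that of the torus $E_V/\Gamma$. Then some coset $z+\Gamma$ misses $\kappa K$, and \eqref{hole} holds. It remains to recall that $\omega_d\le(2\pi e/d)^{d/2}$.
\end{proof}

\begin{rem}
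Restricting the minimum in \eqref{scheme} can only increase the discrete solution. Hence the counterexamples persist if the control sets are discretized, or if $L_r(x)$ is replaced by any rule which selects a nonempty subset of it. If the speeds are bounded by $M$ instead of $1$, a change of the unit of time shows that the critical thickness is $\kappa_dMh$.
\end{rem}

\begin{rem}
In the Euclidean norm, Theorem~\ref{thm:main} gives the exact threshold for planar problems, and for three-dimensional problems without zero-dimensional strata. For general three-dimensional problems it gives $\sqrt6/2\le\kappa_3\le2$. We do not know whether $\kappa_d=\frac12\sqrt{d+3}$ for $d\ge3$.
\end{rem}

\end{document}
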